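# The complexity of path-following along a given sequence of weights in nonconvex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ smooth, possibly nonconvex objectives, and ask for an approximate stationary point of each of a sequence of weighted sums. Suppose that every solve is started from the best stored point. Under a standard boundedness assumption, this costs $\mathcal O(D)$ worst-case single solves plus two evaluations per weight, where $D$ is the value of a linear program that depends only on the sequence. For $m\ge4$, at high accuracy and in unrestricted dimension, this cost is optimal for every sequence among all randomized methods that know the future weights only approximately. We then determine the extreme values of $D$ for fixed $m$. Its maximum over sequences of $N$ weights has order $N^{(m-1)/(m+1)}$. Its minimum over all orderings of a grid of spacing $d$ has order $d^{-(m-3+2^{2-m})}$, and the lexicographic ordering attains this order.

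## 1 Introduction

Let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ be smooth, with $m\ge2$. A *weight* is a vector $\lambda\in\mathbb R^m_+$ whose entries sum to one. It defines the scalarized problem
$$\min_{x\in\mathbb R^n} f_\lambda(x),\qquad f_\lambda=\sum_{i=1}^m\lambda_if_i .$$
We call $x$ *$\epsilon$-stationary for $\lambda$* if $\|\nabla f_\lambda(x)\|\le\epsilon$. Such a point is approximately Pareto critical.

Bergou, Diouane and Kungurtsev [1] pointed out that finding one such point is a single-objective problem. The tasks specific to several objectives are to trace the front, or to search it, for instance with a human decision maker. They studied the first task for strongly convex $f$. Their method lists the points of a grid of weights and starts Newton's method for each weight from a prediction based on the preceding solution.

That approach relies on the minimizer being a unique and smooth function of the weight. Without convexity a branch of minimizers can end, and a small change of weight can set off a long descent. We determine how much path-following still saves in this case, where each solve should start, and which fixed ordering of the grid is best.

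Suppose the $p$th derivatives are $L$-Lipschitz and the relevant objective values vary by at most $\Delta$ (Assumption 3.1). The worst-case number of evaluations for one scalarized problem is then of order
$$E=\Delta L^{1/p}\epsilon^{-(p+1)/p},$$
see [2, 3]. To a sequence of $N$ weights we attach a number $D\in[1,N]$, and we prove the following.

1. Starting each solve from the stored point that is best for the new weight takes $\mathcal O(N+DE)$ evaluations (Theorem 3.1).
2. Let $m\ge4$, let $n$ be unrestricted, and let $\tau>0$ be small. Consider any randomized method that knows the sequence in advance to within $\tau$, but receives each exact weight only when its turn comes. It needs $\Omega(DE)$ evaluations once $E$ exceeds a polynomial in $N$ and $1/\tau$ (Theorem 3.2). For gradient descent restarted from stored points, the same bound holds for all $m\geq2$ and exactly known distinct weights, when $E$ is large enough (Proposition 3.1).
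3. For fixed $m$, the largest possible $D$ has order $N^{(m-1)/(m+1)}$. Over all sequences that cover the grid of spacing $d$, the smallest possible $D$ has order $d^{-(m-3+2^{2-m})}$ (Theorem 3.3).

The constants in the first two results do not depend on $m$. With three objectives and $E\ge d^{-3/2}$, the roughly $d^{-2}$ nonconvex problems of a grid are solved for the worst-case price of $\mathcal O(d^{-1/2})$ of them. Gradient descent from the preceding solution can cost as much as $d^{-1}$ of them (Section 4).

The complexity of finding one Pareto critical point is studied in [4, 5]. For convex parametric problems, bounds on computing a whole solution path are given in [6, 7, 8]. Nonconvex front reconstruction is analyzed in [9, 10, 11] through the hypervolume, with bounds such as $\mathcal O(\epsilon^{-m(p+1)/p})$ iterations. Those methods maintain a nondominated list and do not answer prescribed weights, whereas our points need not be mutually nondominated. Restarting from the best stored solution is a known heuristic, used for example in multi-criteria reinforcement learning [12]. We are not aware of earlier work establishing its worst-case cost or its optimality.

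Section 2 describes the algorithm and defines $D$. Section 3 proves the complexity bounds. Section 4 gives an example, and Section 5 concludes.

## 2 Path-following from the best stored point

An *evaluation* returns the values and derivatives of all the objectives at one point. Our algorithm uses derivatives up to order $p$, while the lower bounds allow derivatives of every order. A *sequential method* works in stages. In stage $k$ it receives $\lambda^k$, makes evaluations at any points it likes, and returns a point that should be $\epsilon$-stationary for $\lambda^k$. It may be randomized, and its memory and computation are unrestricted.

Let $\mathcal T_p f_\lambda(x;h)$ be the Taylor polynomial of degree $p$ of $h\mapsto f_\lambda(x+h)$.

> **Algorithm 1.** Path-following from the best stored point.
>
> **Input:** a point $x^0$, and weights $\lambda^1,\dots,\lambda^N$ received one at a time.
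>
> For $k=1,\dots,N$:
>
> **Step 1: Choose a start.** Let $x$ minimize $f_{\lambda^k}$ over $\{x^0,\dots,x^{k-1}\}$.
>
> **Step 2: Correct.** While $\|\nabla f_{\lambda^k}(x)\|>\epsilon$, replace $x$ by $x+h$, where $h$ minimizes
> $$\mathcal T_p f_{\lambda^k}(x;h)+\frac{2L}{(p+1)!}\|h\|^{p+1}.$$
>
> **Step 3: Store.** Return $x^k=x$, and store $x^k$ and $f(x^k)$.

Step 2 is gradient descent for $p=1$, and the cubically regularized Newton method [13] for $p=2$. For general $p$ see [2].

The work in Step 2 is controlled by the decrease in $f_{\lambda^k}$. This suggests maximizing the total decrease over all conceivable normalized objective vectors $y^k$. For $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^N)$, define
$$
D(\boldsymbol\lambda)=\max\Big\{\sum_{k=1}^N\delta_k:\ y^0=0,\ \ y^k\in[-1,1]^m,\ \ 0\le\delta_k\le\langle\lambda^k,y^j-y^k\rangle\ \text{ for }0\le j<k\Big\}. \tag{1}
$$
We use three properties of this linear program. Here $\mathbf 1$ is the all-ones vector.

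* **(P1)** We have $1\le D\le N$. The constraint with $j=0$ gives $\delta_k\le1$, and the choice $y^k=-\mathbf 1$ for all $k\geq 1$ gives the value $1$.
* **(P2)** Inserting a weight into the sequence cannot decrease $D$. Give the new index $\delta=0$ and a copy of the earlier $y^j$ that is best for it.
* **(P3)** Moving every weight by at most $\tau$ in the $\ell_1$ norm changes $D$ by at most $2N\tau$. Indeed, each inner product in (1) changes by at most $2\tau$. Drop the indices with $\delta_k<2\tau$, reduce the other $\delta_k$ by $2\tau$, and apply (P2).

## 3 Characterizing the complexity of Algorithm 1

**Assumption 3.1.** For an integer $p\ge1$, each $f_i$ has an $L$-Lipschitz $p$th derivative. Moreover, $|f_i(x)-f_i(x^0)|\le\Delta$ for all $i$ and all $x$ in
$$\mathcal L=\{x:\ f_j(x)\le f_j(x^0)\text{ for some }j\}.$$

Boundedness on this union of level sets is customary in front reconstruction [10, 11]. It holds for some $\Delta$ whenever the objectives are coercive.

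### 3.1 The upper bound

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 1 returns an $\epsilon$-stationary point for each weight with at most $2N+C\,D(\boldsymbol\lambda)E$ evaluations, where $C$ depends only on $p$. Each weight may be chosen after seeing the earlier answers.*

**Proof.** By Taylor's theorem and the optimality of $h$, a step for the weight $\lambda$ satisfies
$$f_\lambda(x+h)\le f_\lambda(x)-\frac{L}{(p+1)!}\|h\|^{p+1},\qquad \|\nabla f_\lambda(x+h)\|\le\frac{3L}{p!}\|h\|^p .$$
Hence every step of a stage, except possibly the last, decreases $f_\lambda$ by at least $\Delta/(CE)$.

Let $\Delta\delta_k$ be the total decrease in stage $k$. That stage uses at most $2+CE\delta_k$ evaluations. Since $f_{\lambda^k}(x^k)\le f_{\lambda^k}(x^0)$, we have $x^k\in\mathcal L$, and so
$$y^k=\big(f(x^k)-f(x^0)\big)/\Delta\in[-1,1]^m.$$
By Step 1, the pairs $(y^k,\delta_k)$ are feasible in (1). ∎

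### 3.2 A matching lower bound for every sequence

In this subsection constants depend only on $p$, unless stated otherwise. We use the hard function of Carmon, Duchi, Hinder and Sidford.

**Lemma 3.1** ([3, Sections 4 and 5]). *Let $T\ge1$ be an integer and let $\theta>0$. In every sufficiently large dimension there is a random $C^\infty$ function $g$ with*
$$0\le g\le24T,\qquad\|\nabla g\|\le23\sqrt T,\qquad \|\nabla^jg\|\le C(j)\quad(j\ge2),$$
*where $C(j)$ depends only on $j$, and with the following property. For any randomized algorithm that observes $g$ and all its derivatives at its query points, with probability at least $1-\theta$, each of the first $T$ points satisfies $\|\nabla g(z)+z/5\|>1/2$.*

Here $g$ is their randomly rotated chain function, composed with their soft projection and shifted by $12T$. The chain is a sum of $T$ terms of absolute value below $12$. Their hard instance is $g+\|\cdot\|^2/10$, up to the shift.

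We now turn a solution of (1) into an instance that holds a fresh copy of $g$ for each stage. Hiding directions at random, as we do below, follows [3, 14].

**Parameters.** Fix a nominal sequence $\bar{\boldsymbol\lambda}$ of length $N$, a number $0<\tau\le1/(8N)$, and a scale $B\ge96N^6$. Take an optimal solution of (1) for $\bar{\boldsymbol\lambda}$. Discard the indices with $\delta_k<1/(2N)$, and renumber the others $1,\dots,K$. By (P1), $\sum_{k\le K}\delta_k\ge D(\bar{\boldsymbol\lambda})/2$. Put
$$T_k=\lfloor B\delta_k/48\rfloor\ge B\delta_k/96,\qquad A=\sqrt{B/N},\qquad M=N^2\sqrt B .$$
For each $k\le K$, take

* a weight $\lambda^k$ with $\|\lambda^k-\bar\lambda^k\|_1\le\tau$;
* a unit vector $v_k\in\mathbb R^{n'}$;
* a function $g_k$ on $\mathbb R^{n'}$ from Lemma 3.1, with $T=T_k$ and $\theta=1/(6N)$.

Define $Y_0=0$ and $Y_k(z)=By^k+g_k(z)\mathbf 1$. Since $2\tau\le\delta_k/2$ and $0\le g_k\le B\delta_k/2$, we have
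$$\langle\lambda^k,Y_j(z)-Y_k(z)\rangle\ge0\qquad(0\le j<k). \tag{2}$$

**The instance.** The variable is $x=(z,s_1,u_1,\dots,s_K,u_K)$, with $z,u_k\in\mathbb R^{n'}$ and $s_k\in\mathbb R^m$. We take $x^0=0$. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $[u]=\sqrt{1+\|u\|^2}$, and set
$$\omega_k=\langle v_k,u_k\rangle-\tfrac14[u_k],\qquad \sigma_k=\psi(\omega_k/M-1),\qquad \chi_k=\psi\big(2-\|s_k-A\lambda^k\|^2\big),$$
$$\Phi(\omega)=\pi+2\arctan\omega,\qquad \Psi(\omega)=\int_0^\omega\psi(t)\,\psi(2M+1-t)\,dt .$$
Both $\Phi$ and $\Psi$ are nonnegative and nondecreasing. Also $\Phi'\ge1$ on $[-1,1]$, $\Psi'=1$ on $[1,2M]$, and $\Psi=0$ on $(-\infty,0]$. Define
$$G_0=0,\qquad G_k=(1-\sigma_k)G_{k-1}+\sigma_kY_k,$$
$$Q_i=\tfrac1{10}\|z\|^2+\sum_{j=1}^K\Big(\tfrac12\|s_j-Ae_i\|^2+\tfrac14[u_j]\Big),$$
$$\phi^{(k)}_i=Q_i+(G_k)_i-\sum_{j=1}^k\big(\chi_j\Phi(\omega_j)+\Psi(\omega_j)\big).$$
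The instance is $\phi=\phi^{(K)}$. The truncation $\phi^{(k)}$ does not involve $\lambda^j$, $v_j$ or $g_j$ for $j>k$.

The variables have the following roles. A weight $\lambda$ pulls $s_k$ toward $A\lambda$, and the direction $v_k$ becomes visible when $s_k$ is close to $A\lambda^k$. Moving $u_k$ along $v_k$ then replaces all the earlier $Y_j$ by $Y_k$, which exposes $g_k$. By (2), this replacement is never uphill for $\lambda^k$.

**Lemma 3.2.** *The function $\phi$ satisfies Assumption 3.1 with $L=C_1$ and $\Delta=C_0B$.*

**Proof.** We have $\|\nabla^j[u]\|\le C[u]^{1-j}$ for $1\le j\le p+1$. Thus $\phi_i-(G_K)_i$ is a sum of functions of the disjoint blocks $z$ and $(s_k,u_k)$, each with a bounded derivative of order $p+1$. Since $p+1\ge2$, the same bound holds for the sum.

Write $G_K=\sum_k\pi_kY_k$, where $\pi_k=\sigma_k\prod_{j>k}(1-\sigma_j)\geq0$ and $\sum_k\pi_k\le1$. Wherever a derivative of $\sigma_k$ is nonzero, we have $[u_k]\ge\omega_k\ge M$. Hence $\|\nabla^j\sigma_k\|\le CM^{-j}$, and
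$$\|\nabla^j\pi_k\|\le C(N/M)^j=C(N\sqrt B)^{-j}.$$
Expand $\nabla^{p+1}(G_K)_i$ by Leibniz's rule, and group the terms by the number $j$ of derivatives that fall on $\pi_k$.

* For $j=0$, their total is at most $C\sum_k\pi_k\le C$.
* For $1\le j\le p$, it is at most $CN(N\sqrt B)^{-j}\sqrt B\le C$.
* For $j=p+1$, it is at most $CN(N\sqrt B)^{-2}B\le C$.

This proves the Lipschitz bound.

For the range, note that $|\phi_i-Q_i|\le\frac32B+N(2\pi+2M+1)\le CB$ and $Q_i(0)\le B$. Moreover, $0\le Q_i\le2Q_j+2B$ for all $i,j$. If $\phi_j(x)\le\phi_j(0)$, then $Q_j(x)\le CB$. It follows that $|\phi_i(x)-\phi_i(0)|\le C_0B$ for every $i$. ∎

**Lemma 3.3.** *If $\|\nabla\phi^{(k)}_{\lambda^k}(x)\|\le1/10$, then $\|\nabla g_k(z)+z/5\|\le1/10$.*

**Proof.** The gradient with respect to $s_k$ is
$$\Big(1+2\Phi(\omega_k)\,\psi'\big(2-\|s_k-A\lambda^k\|^2\big)\Big)(s_k-A\lambda^k).$$
Hence $\|s_k-A\lambda^k\|\le1/10$, and $\chi_k=1$.

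Put $\hat u=u_k/[u_k]$. The gradient with respect to $u_k$ is then $\frac{1+a}{4}\hat u-av_k$, where
$$a=\Phi'(\omega_k)+\Psi'(\omega_k)+M^{-1}\psi'(\omega_k/M-1)\,\langle\lambda^k,G_{k-1}-Y_k\rangle .$$
The last term is nonnegative by (2), because $G_{k-1}$ is a convex combination of $Y_0,\dots,Y_{k-1}$.

If $-1\le\omega_k\le2M$, then $a\ge1$. The gradient then has norm at least $a-(1+a)/4\ge1/2$, which is excluded.

Suppose that $\omega_k<-1$. Then $\langle v_k,\hat u\rangle<1/4$. Also $\|\hat u\|>1/2$, since otherwise $[u_k]\le2/\sqrt3$ and $\omega_k\ge-\frac34[u_k]>-1$. The distance from $\hat u$ to the ray $\mathbb R_+v_k$ is therefore at least $\sqrt3/4$. The gradient has norm at least $\sqrt3/16>1/10$, which is also excluded.

So $\omega_k>2M$, which gives $\sigma_k=1$ and $G_k=Y_k$. The gradient with respect to $z$ is then $\nabla g_k(z)+z/5$. ∎

**Theorem 3.2.** *There are $c,C>0$, depending only on $p$, with the following property. Let $m\ge4$, let $\bar{\boldsymbol\lambda}$ be any sequence of $N$ weights, and suppose that*
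$$0<\tau\le\frac1{8N},\qquad E\ge CN^7\tau^{-6}.$$
*Take any sequential method, which may depend on $\bar{\boldsymbol\lambda}$. There are a dimension $n$, a function $f$ satisfying Assumption 3.1, and weights with $\|\lambda^k-\bar\lambda^k\|_1\le\tau$, such that with probability at least $2/3$ the method returns a wrong answer or makes at least $c\,D(\bar{\boldsymbol\lambda})E$ evaluations.*

By (P1), (P3) and Theorem 3.1, Algorithm 1 makes $\mathcal O(D(\bar{\boldsymbol\lambda})E)$ evaluations on all such inputs, without knowing $\bar{\boldsymbol\lambda}$.

**Proof.** *Scaling.* Put $f(x)=10\epsilon\beta\,\phi(x/\beta)$, with $\beta=(10C_1\epsilon/L)^{1/p}$. Then the $p$th derivatives of $f$ are $L$-Lipschitz, and accuracy $\epsilon$ for $f$ corresponds to accuracy $1/10$ for $\phi$. We have $10\epsilon\beta=C_2\Delta/E$ for a constant $C_2$. With $B=E/(C_0C_2)$, Assumption 3.1 holds for $f$. We may therefore work with $\phi$.

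Give the discarded indices their nominal weights. The method can simulate those stages within the next retained stage, so it suffices to consider the $K$ retained stages.

*The random instance.* Draw all the $g_k$ independently, and draw the $v_k$ independently and uniformly from the unit sphere. Set
$$\lambda^k=(1-\tau/2)\bar\lambda^k+(\tau/2)\zeta^k,$$
with the $\zeta^k$ independent and uniform on the tetrahedron $\operatorname{conv}\{e_1,\dots,e_4\}$. Let
$$T=\sum_kT_k\ge B\,D(\bar{\boldsymbol\lambda})/192 .$$
Stop the method before its $T$th evaluation. It then produces at most $2NB$ points, counting both queries and answers.

*Later stages stay hidden.* Consider an *ideal run*, in which the queries of stage $k$ are answered using $\phi^{(k)}$. Call a point of stage $k$ *premature* if, for some $j>k$, it satisfies $\omega_j\ge0$ or $\|s_j-A\lambda^j\|\le2$. Near any point that is not premature, $\phi=\phi^{(k)}$. So if the ideal run has no premature point, it coincides with the real run.

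In the ideal run, the points of stage $k$ are independent of $(v_j,\zeta^j)$ for $j>k$. For each such point and each $j>k$,
$$\Pr(\omega_j\ge0)\le16/n',\qquad \Pr\big(\|s_j-A\lambda^j\|\le2\big)\le C(A\tau)^{-3}.$$
The first bound is Chebyshev's inequality, and the second compares three-dimensional volumes. The probability that some point is premature is thus at most
$$32N^2B/n'+2C\big(N^7\tau^{-6}/B\big)^{1/2}.$$
This is at most $1/6$ if $n'$ and the constant in the hypothesis on $E$ are large enough.

*Each stage is expensive.* In the ideal run, everything before stage $k$ is independent of $g_k$. Each query of stage $k$ can be answered with one query to $g_k$. By Lemma 3.1 and a union bound, with probability at least $5/6$, the first $T_k$ points of every stage $k$ satisfy $\|\nabla g_k(z)+z/5\|>1/2$.

Both events hold with probability at least $2/3$. In that case Lemma 3.3 shows that a correct answer in stage $k$ requires at least $T_k$ evaluations in that stage. The method therefore cannot give $K$ correct answers with fewer than $T$ evaluations. Averaging over the random data yields a fixed instance with the same probability bound. ∎

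The hypothesis $m\ge4$ served only to make the later weights hard to guess. For path-following itself it can be dropped, together with the perturbation of the weights.

**Proposition 3.1.** *Let $p=1$ and $m\ge2$, and let $\boldsymbol\lambda$ consist of distinct weights. Replace Step 1 by any rule that selects one of $x^0,\dots,x^{k-1}$ using $\boldsymbol\lambda$ and the evaluations made so far. If $E$ is large enough in terms of $\boldsymbol\lambda$, then on some $f$ satisfying Assumption 3.1 the algorithm makes at least $c\,D(\boldsymbol\lambda)E$ evaluations with probability at least $2/3$. The constant $c$ is absolute.*

**Proof.** Use the same construction with unperturbed weights. It suffices to show that no point is premature. We use the original numbering of the stages, and put $\lambda^0=0$.

On $\phi$, the step size is $\eta=1/(2C_1)$. We may assume $C_1\ge1$, and we are free to increase $C_1$ by a factor of at most $2$. Suppose that no point has been premature so far, and that stage $k$ starts from $x^i$. Let $j>k$ be a retained index. Then $u_j$ remains $0$, and $s_j$ is updated to $s_j-\eta(s_j-A\lambda^k)$. At $x^i$ we have $\|s_j-A\lambda^i\|\le1/10$, by the stopping test if $i\ge1$. After $t$ steps, $s_j$ is therefore within $1/10$ of
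$$A\big(\lambda^k+(1-\eta)^t(\lambda^i-\lambda^k)\big).$$
The weights are distinct. So for all but countably many $\eta$, the vector in parentheses differs from $\lambda^j$ for all $i<k<j$ and all $t=0,1,\dots,\infty$. Fix such an $\eta$. By compactness these vectors stay a positive distance from $\lambda^j$. For large $A$, the next point is therefore not premature either. ∎

### 3.3 The worst and the best sequences

From now on constants depend only on $m$. Put
$$q=m-1,\qquad \alpha_q=q-2+2^{1-q}.$$
For an integer $\nu=1/d\ge m$, let $\Lambda_d$ be the set of weights whose entries are positive multiples of $d$. Its size is $\binom{\nu-1}{q}$, which lies between $c\nu^q$ and $\nu^q$.

**Lemma 3.4.** *The maximum of $D$ over sequences of $N$ weights has order $N^{(m-1)/(m+1)}$.*

**Proof.** Take a feasible point of (1). From the unit ball around $y^k$, take the open cap of height $\delta_k$ in the direction $-\lambda^k$. Since $\|\lambda^k\|\le1$, this cap misses the unit balls around all earlier $y^j$. The caps are thus disjoint subsets of $[-2,2]^m$, with volumes at least $c\delta_k^{(m+1)/2}$. Hence $\sum_k\delta_k^{(m+1)/2}\le C$, and Hölder's inequality gives the upper bound.

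For the lower bound, we may assume by (P1) that $\nu=\lfloor N^{1/(m+1)}\rfloor\ge m$. Make $\nu^2$ passes through $\Lambda_{1/\nu}$, which uses at most $N$ weights. In pass $r$, assign to $\lambda$ the vector
$$y=\tfrac14\big((\|\lambda\|^2-r/\nu^2)\mathbf 1-2\lambda\big)\in[-1,1]^m.$$
For every weight $\mu$ we have $4\langle\mu,y\rangle=\|\mu-\lambda\|^2-\|\mu\|^2-r/\nu^2$. So $\delta_k=1/(4\nu^2)$ is feasible for all $k$, and $D\ge|\Lambda_{1/\nu}|/4$. By (P2), the sequence can be padded to length $N$. ∎

For grids we rewrite (1). Identify a weight with $t=(\lambda_1,\dots,\lambda_q)$, and $y^k$ with the affine function $\ell_k(t)=-\langle\lambda,y^k\rangle$. The constraints say that $|\ell_k|\le1$ on the simplex and that
$$\ell_0=0,\qquad 0\le\delta_k\le\ell_k(t_k)-\ell_j(t_k)\quad(0\le j<k). \tag{3}$$

A list of distinct grid points is a *sweep* if its first coordinate is monotone, and the points sharing any one value of that coordinate form a sweep in the remaining coordinates. In dimension zero, a sweep is a single point. The lexicographic order and its back-and-forth variants are sweeps.

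**Lemma 3.5.** *Every sweep of $\Lambda_d$ has $D\le Cd^{-\alpha_q}$.*

**Proof.** For real $\nu\ge1$, let $V_q(\nu)$ be the supremum of $\sum_k\delta_k$ subject to (3), taken over sweeps of integer points in an axis-parallel cube of side $\nu$ and over affine functions with $|\ell_k|\le1$ on that cube. An affine function bounded by $1$ on the simplex is bounded by $2q+1$ on the unit cube. It therefore suffices to prove $V_q(\nu)\le C\nu^{\alpha_q}$. We use induction on $q$, starting from $V_0\le1$ and $\alpha_0=0$.

Let $i_1,i_2,\dots$ be the successive values of the first coordinate. They define at most $2\nu$ *slices*. Let $U_h$ be the maximum of $\ell_0$ and all the $\ell_k$ in slices $1,\dots,h$. It is convex on $\mathbb R^q$ and $(2/\nu)$-Lipschitz in each coordinate. Put $J=\lfloor\sqrt\nu\rfloor$. Divide the cube of the other $q-1$ coordinates into $J^{q-1}$ blocks of side $R=\nu/J\in[\sqrt\nu,2\sqrt\nu]$.

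*One block.* Fix a slice $h$ and a block with center $z$. Write $u=U_h(i_h,\cdot)$ and $u^-=U_{h-1}(i_h,\cdot)$. Let $a$ be an affine minorant of $u^-$ with $a(z)=u^-(z)$. Set
$$H=2q\,(u-u^-)(z)+\sum_{j=1}^{q-1}\big(u(z+qRe_j)+u(z-qRe_j)-2u(z)\big).$$
The function $u-a$ is convex and nonnegative. It is at most $H$ at $z$ and at the points $z\pm qRe_j$. Their convex hull contains the concentric double of the block, so $u-a\le H$ there.

For a point $t_k$ in this slice and block, let $b_k=\ell_k(i_h,\cdot)-a$. This affine function is at most $H$ on the doubled block. By (3), it is at least $\delta_k\ge0$ at the point corresponding to $t_k$. With $o=\frac R2\|\nabla b_k\|_1$, these two facts give
$$b_k(z)+2o\le H,\qquad b_k(z)+o\ge0 .$$
Hence $o\le H$, and $|b_k|\le2H$ on the block. The functions $b_k$, together with $b_0=0$, satisfy (3) along a sweep in dimension $q-1$. The block therefore contributes at most $2H\,V_{q-1}(R)$.

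*Summing $H$.* For fixed $z$, the monotonicity of the $i_h$ gives
$$\sum_h\big(U_h(i_h,z)-U_{h-1}(i_h,z)\big)\le2+\frac2\nu\sum_h|i_{h+1}-i_h|\le4 .$$
So the first terms of $H$ sum to $\mathcal O(J^{q-1})$.

Now fix $h$ and $j$. Along a row of centers parallel to $e_j$, the second differences split into $q$ telescoping sums, with total at most $4q^2R/\nu$. There are $J^{q-2}$ such rows. Summing over $h$ and $j$ gives $\mathcal O(RJ^{q-2})=\mathcal O(J^{q-1})$.

We conclude that $V_q(\nu)\le C\nu^{(q-1)/2}V_{q-1}(R)$. Since $\alpha_q=(q-1+\alpha_{q-1})/2$, the induction is complete. ∎

No other ordering improves on this, even with repeated or auxiliary weights. In the proof we index a supporting plane by its contact point plus its slope. This device comes from the approximation of convex bodies [15, 16].

**Lemma 3.6.** *Every sequence that contains all the points of $\Lambda_d$ has $D\ge cd^{-\alpha_q}$.*

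**Proof.** By (P2), we may assume that the sequence lists each grid point once and nothing else. Number the points $t_1,\dots,t_N$ in the *reverse* of the order in which they are visited. Put
$$b=\nu^{2^{1-q}},\qquad \delta=\kappa b/\nu^2,$$
where $\kappa\in(0,1]$ will be chosen small. No constant below depends on $\kappa$.

*Step 1: a feasible point.* We build convex functions $0=\varphi_0\le\varphi_1\le\dots\le\varphi_N$ on $Z=[0,1]^q$. Let $a_k$ be the largest affine function with gradient $t_k$ that lies below $\varphi_{k-1}$ on $Z$. Let $z_k$ be a contact point, and put
$$S_k=\{z\in Z:\ \varphi_{k-1}(z)\le a_k(z)+\delta\}.$$
If $\operatorname{vol}S_k\le1/(\nu^q\delta)$, call $k$ *cheap* and set $\varphi_k=\max(\varphi_{k-1},a_k+\delta)$. Otherwise call $k$ *flat* and set $\varphi_k=\varphi_{k-1}$.

Each cheap step adds at most $\nu^{-q}$ to the integral over $Z$, so $\int_Z\varphi_N\le1$. Since $\|t_k\|_1\le1$, the oscillation of $\varphi_N$ on $Z$ is at most $1$. Thus $0\le\varphi_k\le2$ for all $k$.

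For cheap $k$, define
$$\ell_k(t)=\tfrac14\big(3+\langle t,z_k\rangle-\varphi_{k-1}(z_k)\big).$$
Its values on the simplex lie in $[1/4,1]$. Let $j>k$ be cheap, so that $t_j$ is visited before $t_k$. Then $\varphi_{j-1}(z_j)\ge a_k(z_j)+\delta$. As $\langle t_k,z\rangle-a_k(z)$ does not depend on $z$, this gives $\ell_j(t_k)\le\ell_k(t_k)-\delta/4$. The same inequality holds for $\ell_0=0$. By (P2),
$$D\ge\frac\delta4\,\#\{k:\ k\text{ is cheap}\}. \tag{4}$$
It remains to show that at most $C\kappa\nu^q$ indices are flat.

*Step 2: classifying flat indices by shape.* Let $k$ be flat. By John's ellipsoid theorem there is a rectangular box $P_k$, possibly rotated, whose concentric double lies in $S_k$ and whose volume is at least $c_1\operatorname{vol}S_k$. Write its side lengths as $\rho_1/\nu\le\dots\le\rho_q/\nu$. Then $\rho_1\cdots\rho_q\ge c_1/\delta$.

Let $b_j=b^{2^j}$, so that $b_0\cdots b_{j-1}=b_j/b$ and $b_q=\nu^2$. If $\kappa\le c_1$, then
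$$\rho_1\cdots\rho_q\ge\nu^2/b=b_0\cdots b_{q-1}.$$
Hence there is a least $j\in\{0,\dots,q-1\}$ with $\rho_{j+1}\ge b_j$. We call it the *type* of $k$. By minimality, $\rho_1\cdots\rho_j\le b_j/b$.

Fix a type $j$, and let $r=\sqrt{b_j}/\nu$. Then $1/\nu\le r\le1$ and $\delta\le r^2$. Every index of type $j$ satisfies
$$\rho_i\ge\nu^2r^2\quad(i>j),\qquad \rho_{j+1}\cdots\rho_q\ge\frac{c_1}{\kappa r^2}. \tag{5}$$

*Step 3: each index has many labels.* Say that $w\in r\mathbb Z^q$ is *attached* to an index $k$ of type $j$ if $\|z+t_k-w\|\le\sqrt q\,r$ for some $z\in P_k$. For each attached $w$, give $k$ the label
$$\big(w,\ \lfloor H_k(w)/r^2\rfloor\big),\qquad\text{where } H_k(w)=a_k(w)-\tfrac12\|t_k\|^2 .$$
Both $w$ and $H_k(w)$ are bounded by a constant. So there are at most $Cr^{-q-2}$ labels in all.

The balls of radius $\sqrt q\,r$ around the attached points cover $P_k+t_k$. Project them onto the $q-j$ longest axes of $P_k$ and compare volumes. By (5), the number of labels of $k$ is at least
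$$c\prod_{i>j}\frac{\rho_i}{\nu r}\ \ge\ \frac{c'\,(\nu r)^{j-q}}{\kappa r^2}. \tag{6}$$

*Step 4: each label has few indices.* Fix a label with lattice point $w$. Let $k$ be the largest index of type $j$ that carries it, and let $z\in P_k$ attach $w$ to $k$. Let $k'<k$ carry the same label, and put $\xi=t_k-t_{k'}$. Expanding the definitions gives
$$
\begin{aligned}
(a_k-a_{k'})(z)&=H_k(w)-H_{k'}(w)+\langle\xi,z+t_k-w\rangle-\tfrac12\|\xi\|^2\\
&\le r^2+\sqrt q\,r\|\xi\|-\tfrac12\|\xi\|^2\\
&\le(q+1)r^2-\tfrac14\|\xi\|^2 .
\end{aligned}
$$
On $S_k$ we have $a_{k'}\le\varphi_{k-1}\le a_k+\delta$, so $a_k-a_{k'}\ge-r^2$ there.

Let $\xi_i$ be the coordinates of $\xi$ along the axes of $P_k$. Move $z$ by $\rho_i/(2\nu)$ along each axis $i$, against the sign of $\xi_i$. The resulting point lies in the doubled box, and hence in $S_k$. Evaluating $a_k-a_{k'}$ at that point gives
$$\frac14\|\xi\|^2+\sum_{i=1}^q\frac{\rho_i|\xi_i|}{2\nu}\le(q+2)r^2 .$$
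Thus $\|\xi\|\le Cr$, and (5) gives $|\xi_i|\le C/\nu$ for $i>j$.

All the points $t_{k'}$ with this label therefore lie in a box with $j$ sides $\mathcal O(r)$ and $q-j$ sides $\mathcal O(1/\nu)$. They are $(1/\nu)$-separated, and $r\ge1/\nu$. So there are at most $C(\nu r)^j$ of them.

*Step 5: counting.* Let $N_j$ be the number of indices of type $j$. Counting pairs of an index and one of its labels, and using (6), we get
$$N_j\,\frac{c'(\nu r)^{j-q}}{\kappa r^2}\le Cr^{-q-2}(\nu r)^j .$$
Hence $N_j\le C\kappa\nu^q$. There are $q$ types. If $\kappa$ is small enough in terms of $q$, at least half of the $N\ge c\nu^q$ indices are cheap. Then (4) gives $D\ge c\kappa\,\nu^{q-2}b=c\kappa\,\nu^{\alpha_q}$. ∎

Combining these lemmas with Sections 3.1 and 3.2 gives the following theorem.

**Theorem 3.3.** *Fix $m\ge2$ and $p\ge1$, and consider problems satisfying Assumption 3.1 in unrestricted dimension. All constants depend only on $m$ and $p$.*

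*(a) Algorithm 1 answers any $N$ weights, even if they are chosen interactively, with*
$$\mathcal O\big(N+N^{(m-1)/(m+1)}E\big)$$
*evaluations. If $m\ge4$ and $E\ge CN^{13}$, every sequential method needs $\Omega\big(N^{(m-1)/(m+1)}E\big)$ evaluations in the worst case.*

*(b) The minimum of $D$ over all sequences that contain $\Lambda_d$ has order $d^{-(m-3+2^{2-m})}$. Along any sweep of $\Lambda_d$, Algorithm 1 makes*
$$\mathcal O\big(d^{-(m-1)}+d^{-(m-3+2^{2-m})}E\big)$$
*evaluations. For every sequence that contains $\Lambda_d$, the lower bound*
$$\Omega\big(d^{-(m-3+2^{2-m})}E\big)$$
*holds in the sense and under the hypotheses of Theorem 3.2, and likewise of Proposition 3.1.*

**Proof.** For (a), combine Lemma 3.4 with Theorem 3.1, and with Theorem 3.2 for $\tau=1/(8N)$. For (b), use Lemmas 3.5 and 3.6 in place of Lemma 3.4. ∎

**Remark 3.1.** We have not optimized the condition $E\ge CN^{13}$, but some relation between $E$ and $N$ is necessary. For $p=1$, the gradients of the $f_i$ have norm at most $2\sqrt{L\Delta}$ on $\mathcal L$. Once a grid of spacing $cE^{-1/2}$ has been solved to accuracy $\epsilon/2$, every further weight can be answered without an evaluation.

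## 4 An illustration

We show that the usual warm start, from the preceding solution, can be polynomially worse than Step 1, even for $n=1$.

Let $p=1$ and $d^2E\ge10^5$. Let $\lambda^1,\dots,\lambda^N$ be a path of grid neighbors, so that $\lambda^{k+1}-\lambda^k=d(e_i-e_j)$ with $i\ne j$ depending on $k$. Put $w^k=e_i-\lambda^k_i\mathbf 1$ for $1\le k<N$. Put $w^0=d\mathbf 1$, and $w^k=0$ for all other integers $k$. Then
$$\langle\lambda^k,w^{k-1}\rangle=d,\qquad\langle\lambda^k,w^k\rangle=0\qquad(1\le k\le N).$$

Let $\phi:\mathbb R\to\mathbb R^m$ be the piecewise cubic Hermite interpolant with $\phi(k)=w^k$ and $\phi'(k)=-2w^k$. The Hermite basis gives $|\phi_l|\le3/2$ and $|\phi_l''|\le28$ for every component $l$. Hence
$$f(x)=\frac\Delta3\,\phi(u),\qquad u=\frac{90\epsilon x}{\Delta d},$$
satisfies Assumption 3.1 with $x^0=0$. In the variable $u$, the stopping test reads $|\phi_\lambda'|\le d/30$, and the step size is $\eta=1350/(d^2E)$.

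On $[k-1,k]$ we have $\phi_{\lambda^k}(u)=d(k-u)^2$. For $1\le k<N$, the derivative
$$\phi'_{\lambda^{k+1}}=\phi'_{\lambda^k}+d(\phi_i'-\phi_j')$$
lies in $[-3d,-d]$ on $[k-\frac1{60},k]$. This is because $\phi_i'-\phi_j'$ is $56$-Lipschitz and equals $-2$ at $k$.

By induction, gradient descent from the preceding solution moves to the right and ends stage $k$ in $[k-\frac1{60},k]$. Its steps have length at most $3d\eta$, so each stage takes at least $dE/5000$ steps. A path through the whole grid therefore costs $\Omega(d^{-(m-2)}E)$ evaluations.

The table lists the orders of the resulting bounds, in units of $E$, for $p=1$ and large $E$.

| Starting point | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|
| Always $x^0$ (upper bound) | $d^{-2}$ | $d^{-3}$ | $d^{-4}$ |
| Preceding solution, along neighbors (lower bound) | $d^{-1}$ | $d^{-2}$ | $d^{-3}$ |
| Best stored point, along a sweep (tight) | $d^{-1/2}$ | $d^{-5/4}$ | $d^{-17/8}$ |

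## 5 Conclusion

Path-following gives a polynomial saving even when there is no continuous path of minimizers to follow. Its cost along a sequence of weights is governed by the linear program (1). With at least four objectives and at high accuracy, restarting from the best stored point is optimal up to a constant among all methods that do not know the future weights exactly. Among fixed orderings of a grid, the lexicographic one minimizes the value of (1) up to a constant depending on $m$, with exponent $m-3+2^{2-m}$.

The lower bounds have two limits. For $m\le3$ they cover only gradient descent restarted from stored points. They also concern sequences fixed before the instance, so they do not restrict a method that knows all the weights exactly and reorders them adaptively or at random.

## References

[1] E. Bergou, Y. Diouane, V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.

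[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 2017.

[3] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020. arXiv:1710.11606.

[4] J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34, 2019.

[5] P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

[6] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

[7] H. Liu, P. Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812, 2023.

[8] Q. Dong, P. Grigas, V. Gupta. Beyond discretization: learning the optimal solution path. arXiv:2410.14885, 2024.

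[9] A. L. Custódio, Y. Diouane, R. Garmanjani, E. Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. arXiv:1909.08099, 2019.

[10] M. Lapucci, P. Mansueto, D. Pucci. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450, 2024.

[11] A. Cristofari, M. De Santis, S. Lucidi, G. Liuzzi. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929, 2025.

[12] S. Natarajan, P. Tadepalli. Dynamic preferences in multi-criteria reinforcement learning. *ICML*, 2005.

[13] Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

[14] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[15] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

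[16] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
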